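# DADS Under Unknown Stable Minimum-Phase Input Dynamics of Unknown Relative Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Deadzone-Adapted Disturbance Suppression (DADS) is known to tolerate unknown positive input coefficients. We show that it can also tolerate unknown input *dynamics*. The plant is control-affine and smoothly stabilizable, and its state is measured. Its matched disturbances, parameters and positive input coefficients vary arbitrarily in time within unknown bounds. It is driven through an unknown, unmeasured, stable linear actuator with an invertible high-frequency gain matrix.

For minimum-phase actuators we give two global designs. Both bring the plant state to an assignable neighborhood of the origin and keep all signals bounded, with no bound on the order or the relative degree of the actuator. The first is explicit, time-invariant and locally Lipschitz, and it adapts a single gain. It requires linearly independent input vector fields and a positive diagonal high-frequency gain. It is finite-dimensional if a bound on the relative degree is known, and uses an infinite chain of filters otherwise. The second switches finitely many times and needs neither the independence nor the sign condition.

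Conversely, for additive disturbances and under a condition that holds for constant input matrices of full column rank, no causal controller achieves this objective if the actuator has a delay or a zero in the closed right half-plane.

**Keywords:** Robust Adaptive Control, Input Unmodeled Dynamics, Unknown Relative Degree, Matching Condition.

## 1. Introduction

Disturbances and neglected actuator dynamics are two classical causes of failure in adaptive control. In the example of Rohrs et al. [17], an adaptive loop designed for a first-order plant can be destabilized when a stable, well-damped, second-order lag is added. For nonlinear plants the danger is greater, because the state can escape in finite time while the controller is still adapting.

The DADS scheme of Karafyllis and Krstic [8] settles the first difficulty for matched uncertainties. It confines the plant state asymptotically to an assignable set, without knowing the size of the uncertainty and without drift. In [9] they extended it to unknown, time-varying input coefficients of known sign. Unmeasured dynamics were added in [7, 10], but those dynamics are driven by the plant state. In all these works the control acts on the plant instantaneously. Since the DADS gain never decreases, one may suspect that the scheme cannot survive an actuator such as that of [17].

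In this work the unknown input coefficient is preceded by an unknown stable linear system with an invertible high-frequency gain matrix. This system need not be fast or close to the identity. We prove three results for smoothly stabilizable plants with matched uncertainties.

1. Suppose that the input vector fields are linearly independent. Then one explicit, time-invariant controller works for all minimum-phase actuators with a positive diagonal high-frequency gain. It gives the three DADS guarantees: an assignable asymptotic bound, practical input-to-output stability, and uniform boundedness of all signals. It neither switches nor searches. It is finite-dimensional when the relative degrees have a known bound (Theorem 1).
2. If switching is allowed, the independence and sign conditions can be dropped (Theorem 2).
3. For additive disturbances, and under an integrability condition on the input vector fields, the minimum-phase property and the absence of delay are necessary, even when the actuator is known (Theorem 3).

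The global redesigns for input unmodeled dynamics in [1, 11, 16] treat relative degree zero. Funnel controllers with input filters [5, 18] treat minimum-phase nonlinear plants of known relative degree. The difficulties of disturbance observers under an unknown relative degree are studied in [6]. The closest results concern linear minimum-phase plants. Hoagg and Bernstein [4] use a compensator with several time scales and one adapted gain, and they assume a bound on the relative degree. Miller and Davison [14] need no such bound, but they use switching. Here the plant may have arbitrary nonlinear growth, no minimum-phase output is assumed, and a merely measurable coefficient separates the actuator from the plant.

Several ingredients come from earlier work. The deadzone update is that of [8, 9]. The use of separated time scales to cover several relative degrees is the idea of [4], and our filter chain acts as a parallel feedforward compensator [2]. Absorbing the derivative of a gain by a small extra power of that gain is a device of dynamic scaling [15]. Theorem 2 combines the monitoring idea of [14] with the dense search of [13]. Theorem 3 rests on the classical constraint imposed by a right half-plane zero [3]. The main new step is a filter hierarchy that serves every relative degree at once and whose estimates survive *arbitrarily fast* growth of the gain. This allows the gain to outrun a finite escape of the plant.

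Section 2 states and discusses the results. Section 3 applies them to a double integrator with the actuator of [17]. Section 4 contains the proofs.

**Notation and Basic Notions.**

* $\mathbb R_+=[0,+\infty)$, $a^+=\max(a,0)$ and $\operatorname{sat}(a)=\max(-1,\min(a,1))$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, a prime for transposition, and a star for conjugate transposition.
* For a finite or bounded infinite sequence $x=(x_1,x_2,\dots)$ in $\mathbb R^m$ we set $|x|=\sup_j|x_j|$. The $i$-th component of $x_j$ is $x_{j,i}$.
* $K_\infty$ is the class of continuous, increasing, unbounded functions $\mathbb R_+\to\mathbb R_+$ that vanish at zero.
* A rational matrix is *stable* if it has no pole with $\operatorname{Re}s\ge0$. If it is also proper, $\|\cdot\|$ is its induced norm on $L^\infty$, with the maximum norm on $\mathbb R^m$.
* As in [9], we use the terms practical Input-to-Output Stability (p-IOS), practical Uniform Bounded-Input-Bounded-State (p-UBIBS), and zero practical Output Asymptotic Gain (zero p-OAG). The corresponding estimates are written out in Theorem 1.

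## 2. Main Results

We consider the plant and actuator

$$\dot y=f(y)+g(y)\big(\operatorname{diag}(b)\,v+\varphi(y)\theta+A(y)d\big),\tag{2.1}$$

$$\dot w=Pw+Qu,\qquad v=Rw+Ju.\tag{2.2}$$

Here $y\in\mathbb R^n$ is measured, $u\in\mathbb R^m$ is the control, and $f,g,\varphi,A$ are smooth. The actuator output $v\in\mathbb R^m$ and state $w$ are not measured. The constant matrices $P,Q,R,J$ and the dimension of $w$ are unknown. We set $T(s)=R(sI-P)^{-1}Q+J$. The system studied in [9] is the case $v=u$.

For $D\ge1$, let $\mathcal U_D$ be the set of measurable signals $(d,\theta,b)$ with

$$|d(t)|\le D,\qquad|\theta(t)|\le D,\qquad D^{-1}\le b_i(t)\le D\quad(i=1,\dots,m).$$

The number $D$ is unknown.

**Assumption (A):** *There exist a smooth $k:\mathbb R^n\to\mathbb R^m$ and a smooth, positive definite, radially unbounded $V:\mathbb R^n\to\mathbb R_+$ such that $F:=f+gk$ satisfies*

$$\nabla V(y)F(y)\le-V(y)\quad\text{for all }y\in\mathbb R^n.\tag{2.3}$$

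**Assumption (B):** *The matrix $P$ is Hurwitz, and there exist integers $r_1,\dots,r_m\ge0$ for which the high-frequency gain*

$$T_\infty:=\lim_{s\to\infty}T(s)\operatorname{diag}(s^{r_1},\dots,s^{r_m})\tag{2.4}$$

*exists and is invertible.*

The actuator is called *minimum-phase* if $\det T(s)\ne0$ whenever $\operatorname{Re}s\ge0$.

**Remark 1:** Assumption (A) holds whenever $\dot y=f(y)+g(y)u$ has a smooth globally stabilizing feedback (see Remark 1 in [9]). Assumption (B) holds whenever each channel has its own stable, nonzero scalar actuator, and $r_i$ is then its relative degree. For scalar minimum-phase actuators, the high-frequency gain has the sign of the static gain. Assumption (B) also allows coupling between the channels.

We set $G(y):=\nabla V(y)g(y)$ and

$$\psi:=\varphi(y)\theta+A(y)d-k(y),\qquad\omega:=\operatorname{diag}(b)v+\psi,\qquad\text{so that}\quad\dot y=F(y)+g(y)\omega.\tag{2.5}$$

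### The explicit controller

Suppose that $g(y)$ has rank $m$ for all $y$, and let $H=(g'g)^{-1}g'$, so that $Hg=I$. Choose a smooth, radially unbounded function $\Phi\ge1$ with

$$\sup_{y\in\mathbb R^n}\ \Phi^{-1/8}\big(|F|+|g|+|k|+|\varphi|+|A|+|G|+|\nabla G|+|\nabla H|\big)<+\infty.\tag{2.6}$$

Such a function always exists, and the value of the supremum is not needed. Let $\varepsilon,\Gamma>0$ and $r\in\{0,1,2,\dots\}\cup\{\infty\}$. Define

$$\alpha_j=3^{-j},\qquad c_j(z)=\alpha_j\exp(-\alpha_jz),\qquad L=\big(z+|\nabla\Phi(y)|\big)\Phi(y)\big(e^z+|u|\big).$$

The controller states are $z\ge1$, $\xi\in\mathbb R^m$, $\hat H\in\mathbb R^{m\times n}$ and $x=(x_1,\dots,x_r)$ with $x_j\in\mathbb R^m$. For $r=\infty$, $x$ is a bounded sequence. With the convention $x_0:=u$, the controller is

$$u=\xi-e^z\hat Hy,\tag{2.7}$$

$$\dot z=e^{-z}\Big(\Gamma\big(V(y)-\varepsilon\big)^++\big(|u|-e^z\big)^+\Big)+L\,\big(\Phi(y)-z\big)^+,\tag{2.8}$$

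$$\dot{\hat H}=\big(L+\dot z/z\big)\big(H(y)-\hat H\big),\tag{2.9}$$

$$\dot x_j=-2x_j+x_{j-1},\qquad1\le j\le r,\tag{2.10}$$

$$\dot\xi=-2u+e^z\Big(\hat HF(y)+\big(\dot z\hat H+\dot{\hat H}\big)y-\sum_{j=1}^rc_j(z)x_{j-1}\Big).\tag{2.11}$$

The symbols $\dot z$ and $\dot{\hat H}$ on the right stand for the expressions (2.8) and (2.9), so no signal is differentiated. We write $X=(y,w,\xi,x,\hat H,z)$, and $|X|$ is the sum of the norms of the components.

**Theorem 1:** *Suppose that Assumptions (A) and (B) hold and that $g(y)$ has rank $m$ for all $y$. Suppose that the actuator is minimum-phase, that $T_\infty$ is diagonal with positive diagonal entries, and that $r_i\le r$ for all $i$ (no restriction if $r=\infty$). Then there exist $\gamma,\zeta,\rho\in K_\infty$ with the following property. For every $D\ge1$, every $(d,\theta,b)\in\mathcal U_D$ and every initial state $X_0$ with $z_0\ge1$, the solution of (2.1), (2.2), (2.7)–(2.11) exists for all $t\ge0$ and satisfies*

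$$\limsup_{t\to+\infty}V(y(t))\le\varepsilon,\tag{2.12}$$

$$V(y(t))\le\gamma(|X_0|)e^{-t}+\zeta(D),\tag{2.13}$$

$$|X(t)|+|u(t)|\le\rho(|X_0|+D).\tag{2.14}$$

**Remark 2: (a)** Estimates (2.12), (2.13) and (2.14) are the zero p-OAG, p-IOS and p-UBIBS properties. The level $\varepsilon$ is assigned by the designer. The functions $\gamma,\zeta,\rho$ depend on the actuator. Unlike the estimates in [9], (2.13) and (2.14) also involve an upper bound for $b$, although the controller does not use it.

**(b)** Differentiating (2.7) and using (2.5), (2.10), (2.11), we obtain the identity on which the design rests:

$$\sum_{j=0}^rc_j(z)\,(\dot x_j+2x_j)=-\hat Hg(y)\,\omega.\tag{2.15}$$

At high frequencies, $v_i$ is a positive multiple of $x_{r_i,i}$. The term $j=r_i$ therefore closes a fast first-order loop around $\omega_i$. For large $z$, the terms $j<r_i$ are still faster stable lags, and the terms $j>r_i$ are small. This is so for every value of $r_i$, and the controller never needs to find out which term is the relevant one.

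**(c)** The first deadzone in (2.8) is that of [9]. The second makes the gain dominate the unmeasured actuator state. The third makes it dominate the nonlinearities. If $g$ is constant, one can take $\hat H\equiv H$ and omit (2.9).

**(d)** The gains can be very large, and no attempt has been made to minimize them. Measurement noise is not considered.

### General input vector fields and unknown signs

When $g$ loses rank, the plant state no longer reveals $\omega$. The next controller searches for an approximate inverse of the actuator instead.

Consider the stable, not necessarily proper, $m\times m$ rational matrices with rational coefficients. Let $N_1,N_2,\dots$ be a list in which each of them appears infinitely often. Choose integers $n_j\ge1$ such that $s^{-n_j}N_j(s)$ is strictly proper. Starting from $U_0=1$, define

$$B_j=jU_{j-1},\qquad\delta_j=\frac{2^{-j}}{jB_j},\qquad\tau_j=\frac{\delta_j}{jB_j},$$

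$$W_j(s)=N_j(s)\Big(1+\frac{\tau_js}{8n_j}\Big)^{-n_j},\qquad U_j=U_{j-1}+\|W_j\|B_j.$$

The controller works in stages, and stage 1 begins at $t_1=0$. During stage $j$,

$$u=W_j(s)\,\hat u,\qquad\hat u_i=-B_j\operatorname{sat}\big(G_i(y)/\delta_j\big),\tag{2.16}$$

where a stable realization of $W_j$ starts from the zero state at time $t_j$. Stage $j+1$ begins at the first time $t_{j+1}>t_j$, if there is one, at which

$$V(y(t))=V(y(0))e^{-t}+(1-2^{-j})\varepsilon.\tag{2.17}$$

**Theorem 2:** *Suppose that Assumptions (A) and (B) hold and that the actuator is minimum-phase. For every $D\ge1$, every $(d,\theta,b)\in\mathcal U_D$ and every $(y(0),w(0))$, the controller (2.16), (2.17) goes through finitely many stages. The solution exists for all $t\ge0$, the states and the input are bounded, and*

$$V(y(t))\le V(y(0))e^{-t}+\varepsilon\quad\text{for all }t\ge0.\tag{2.18}$$

### Necessity

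A map $d\mapsto u$ is *causal* if, for each $t$, the restriction of $u$ to $[0,t)$ is determined by the restriction of $d$ to $[0,t)$. Such a map may use full knowledge of the system and of its initial state.

**Theorem 3:** *Let $V$ be as in Assumption (A), let $P$ be Hurwitz, and let $A(y)\equiv I$, $\theta\equiv0$, $b_i\equiv1$. Suppose that a $C^1$ map $h$ with values in $\mathbb R^m$ satisfies*

$$\nabla h(y)g(y)=I\quad\text{on a neighborhood of }\{y:V(y)\le2\varepsilon\}.\tag{2.19}$$

*Suppose that the actuator is not minimum-phase, or that it receives a delayed input $u(t-\tau_0)$ with $\tau_0>0$ and a bounded initial history. Fix any initial condition. Then there is no causal map $d\mapsto u$ from $L^\infty(\mathbb R_+;\mathbb R^m)$ into itself such that, for every $d$, the solution exists for all $t\ge0$ and satisfies (2.12).*

**Remark 3: (a)** Condition (2.19) holds with $h(y)=Hy$ when $g$ is constant and has rank $m$. By the flow-box theorem, it holds for small $\varepsilon$ for every single-input plant with $g(0)\ne0$. Some condition is needed, because a redundant channel can be left unused.

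**(b)** Consider such a plant with $A(y)\equiv I$, under Assumptions (A) and (B). Theorems 2 and 3 show that *suppression to every level $\varepsilon$ with a bounded input is possible if and only if the actuator is minimum-phase*. When it is possible, the actuator need not be known.

**(c)** In the setting of Theorem 3, the controller of [9] produces an unbounded input for some bounded $d$, however small the delay or remote the zero. Indeed, if $u$ is bounded on the maximal interval of existence, the trajectory also solves the loop with $v=u$ and the bounded disturbance $d+v-u$. By Theorem 1 of [9], it is then bounded, global and satisfies (2.12). Theorem 3 shows that this cannot happen for every $d$. The same argument applies to (2.7)–(2.11).

## 3. Example: the uncertain double integrator with an unknown actuator

We add an actuator and a quadratic term to the example of [9]:

$$\dot y_1=y_2,\qquad\dot y_2=\theta_1y_1+\theta_2y_2+\theta_3y_2^2+bv+d,\qquad v=T(s)u.\tag{3.1}$$

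The quadratic term makes finite escape possible.

First take the actuator of [17], $T(s)=229/(s^2+30s+229)$, with $\theta=0$, $d=0$ and constant $b$. Near the origin, the controller of [9] has a frozen gain and the linear part $u=-\kappa(y_2+cy_1)$, where $c>0$ and $\kappa$ grows without bound with the adapted gain. The linearized loop has the characteristic polynomial

$$s^4+30s^3+229s^2+229b\kappa(s+c).$$

By the Routh–Hurwitz test, it is unstable when $b\kappa>30$. Further adaptation cannot restore its stability.

To apply Theorem 1, take

$$k(y)=-2y_1-2y_2,\qquad V(y)=\tfrac12y_1^2+\tfrac12(y_1+y_2)^2,\qquad\Phi=1+V^8,\qquad\hat H\equiv(0,1).$$

Then $\nabla VF=-2V$, and (2.6) holds. For $r=2$ the state $x_2$ is not used by the other equations, so the controller has three states:

$$\begin{aligned}
u&=\xi-e^zy_2,\qquad\dot x_1=-2x_1+u,\\
\dot\xi&=-2u+e^z(\dot zy_2-2y_1-2y_2)-\tfrac13e^{2z/3}u-\tfrac19e^{8z/9}x_1,
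\end{aligned}\tag{3.2}$$

with $\dot z$ given by (2.8).

This controller guarantees (2.12)–(2.14) for every stable minimum-phase actuator with $T(0)>0$ and relative degree at most two. Examples are $T=1$, the actuator of [17], an arbitrarily slow lag, and a lightly damped resonance. With $r=\infty$, the restriction on the relative degree disappears. In contrast, Theorem 3 with $h(y)=y_2$ shows that no causal controller achieves (2.12) with a bounded input for all bounded $d$ when $T(s)=(1-\tau s)/(1+\tau s)$ and $\tau>0$.

## 4. Proofs of Main Results

We start with two lemmas, under the hypotheses of Theorem 1. The closed-loop vector field is measurable in $t$ and Lipschitz on bounded subsets of $\{z\ge1\}$. This includes the case $r=\infty$, because $c_j\le3^{-j}$ and $|dc_j/dz|\le9^{-j}$. Hence there is a unique solution on a maximal interval $[0,t_{\max})$, and $t_{\max}=+\infty$ if the solution is bounded. The gain $z$ is non-decreasing and $L\ge1$.

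Fix $\lambda\in(0,1/2]$ such that all eigenvalues of $P$ and all poles of $T^{-1}$ have real part less than $-2\lambda$. Fix $D\ge1$. The letter $C$ denotes constants that may depend on the plant, the actuator, the controller and $D$. They do not depend on the initial state or on the signals in $\mathcal U_D$.

Both $ae^{-a}$ and $a^2e^{-a}$ are at most $2\min(a,1/a)$ for $a>0$, and $ae^{-a}\le1$. Taking $a=3^{-j}z$ and summing geometric series, we get

$$c_j\le\frac1z,\qquad\sum_{j\ge0}c_j\le\frac6z,\qquad\sum_{j\ge0}\alpha_jc_j\le\frac6{z^2}.\tag{4.1}$$

The shift operator has norm at most one. Therefore (2.10) gives, for $t\ge t_1$,

$$|x(t)|\le e^{-(t-t_1)}|x(t_1)|+\int_{t_1}^te^{-(t-\tau)}|u(\tau)|\,d\tau.\tag{4.2}$$

The same estimate holds for each tail $(x_{j,i})_{j>\nu}$, with $x_{\nu,i}$ in place of $u$.

The first lemma shows that no signal can become large unless the gain does.

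**Lemma 1:** *There is a constant $C_*$, and for each $\mu\ge1$ a constant $C_\mu$, such that every solution with $|X_0|\le\mu$ satisfies on $[0,t_{\max})$*

$$|w|+|x|\le\Theta e^z,\qquad\Phi(y)\le\Theta z,\qquad z|\hat H-H(y)|\le\Theta,\tag{4.3}$$

*where $\Theta(t)=C_*+C_\mu e^{-\lambda t}$. Moreover, as long as $z(t)\le\hat z$, the quantity $|X(t)|+|u(t)|$ is bounded by a constant that depends only on $\mu$, $D$ and $\hat z$.*

**Proof:** We enlarge $C_*$ and $C_\mu$ finitely many times. By (2.8),

$$|u|\le e^z+\frac d{dt}e^z.\tag{4.4}$$

Since $z$ is non-decreasing, $\int_0^te^{-\lambda(t-\tau)}|u(\tau)|d\tau\le(1+\lambda^{-1})e^{z(t)}$. The first estimate in (4.3) follows from (2.2) and (4.2).

Together with (2.5) and (2.6), that estimate gives $|\dot y|\le\Theta\,\Phi^{1/4}(e^z+|u|)$. By (2.6) and the definition of $L$,

$$\Big|\frac d{dt}\Phi(y)\Big|\le\Theta L,\qquad z\Big|\frac d{dt}H(y)\Big|\le\Theta L.$$

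Equation (2.9) implies

$$\frac d{dt}\big(z(\hat H-H(y))\big)=-Lz(\hat H-H(y))-z\frac d{dt}H(y).$$

Using also (2.8), we see that each of the functions $Y=(\Phi(y)-z)^+$ and $Y=z|\hat H-H(y)|$ satisfies $\dot Y\le L(\Theta-Y)$ almost everywhere on the set where $Y>0$. Put $\bar Y=C_*+(2C_\mu+Y(0))e^{-\lambda t}$. Since $L\ge1$ and $\lambda\le1/2$, we have $\dot Y\le\dot{\bar Y}$ almost everywhere on the set where $Y>\bar Y$. Thus $Y\le\bar Y$, which proves the other two estimates.

Now suppose that $z\le\hat z$ on $[0,t]$. By (4.3), $y,w,x,\hat H$ are bounded there. Identity (2.15) then gives $|\dot u|\le C'(1+|u|)$, where $C'$ depends on $\mu,D,\hat z$. When $|u|\ge2e^{\hat z}$, we have $1+|u|\le3(|u|-e^z)\le3\frac d{dt}e^z$. Hence

$$|u(t)|\le\max\big(|u(0)|,2e^{\hat z}\big)+3C'e^{\hat z}.$$

The bound for $\xi$ follows from (2.7). ◁

The second lemma describes the loop once the gain is large. It imposes no upper bound on $\dot z$.

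**Lemma 2:** *For every $\bar\Theta\ge1$ there are constants $\bar z,\bar C\ge1$, independent of the initial state, with the following property. Suppose that $z(t_1)\ge\bar z$ and that (4.3) holds on $[t_1,t_{\max})$ with $\bar\Theta$ in place of $\Theta$. Put*

$$M(t)=\bar C\Big(1+\big(|X(t_1)|+|u(t_1)|\big)e^{-\lambda(t-t_1)}\Big).$$

*Then, for $t_1\le t_2\le t<t_{\max}$,*

$$|u(t)|\le M(t)\,e^{z(t)}z(t)^{-1/2},\tag{4.5}$$

$$V(y(t))\le e^{-(t-t_2)}V(y(t_2))+M(t_2)^2z(t_2)^{-1/2}.\tag{4.6}$$

**Proof:** In this proof $C$ may depend on $\bar\Theta$. On $[t_1,t_{\max})$, the quantity $|\psi|$ and all terms in the parenthesis of (2.6) are at most $Cz^{1/8}$. Moreover,

$$\hat Hg(y)=I+\Delta,\qquad|\Delta|\le Cz^{-7/8}.\tag{4.7}$$

*Step 1: the inverse of the actuator.* Write $T_\infty^{-1}=\operatorname{diag}(a_i)$, with $a_i>0$. By (2.4) and the minimum-phase property,

$$\operatorname{diag}\big((s+2)^{-r_i}\big)T(s)^{-1}=\operatorname{diag}(a_i)+\Xi(s),$$

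where $\Xi$ is strictly proper and its poles have real part less than $-2\lambda$. Define

$$\eta_i=x_{r_i,i}-a_iv_i,\qquad i=1,\dots,m.\tag{4.8}$$

Let $\tilde\eta$ be the output of a minimal realization of $\Xi$, driven by $v$ from the zero state at $t_1$. Then $\eta-\tilde\eta$ is the output of a finite-dimensional linear system with input $u$, whose transfer function is zero and whose eigenvalues have real part less than $-2\lambda$. It therefore equals the free response of that system. Consequently $\eta$ is $C^1$, and

$$|\eta(t)|+|\dot\eta(t)|\le C\Big(|X(t_1)|e^{-2\lambda(t-t_1)}+|v(t)|+\int_{t_1}^te^{-2\lambda(t-\tau)}|v(\tau)|d\tau\Big).\tag{4.9}$$

*Step 2: coordinates.* Fix a channel $i$ and write $\nu=r_i$. Set $S_{-1}=0$ and

$$S_j=\sum_{l=0}^j\frac{c_l}{c_\nu}x_{l,i}\quad(0\le j\le\nu),\qquad Z_j=(16z)^{\nu-j}S_j\quad(0\le j<\nu),\qquad Z_\nu=S_\nu-\eta_i.$$

By (4.8),

$$a_iv_i=Z_\nu-S_{\nu-1}.\tag{4.10}$$

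Define

$$\beta_l=\frac{c_{l+1}}{c_l}=\tfrac13\exp(2\alpha_{l+1}z),\qquad\Omega=\psi_i+(\Delta\omega)_i+\sum_{l=\nu+1}^rc_lx_{l-1,i}.$$

Identity (2.15), together with (2.10) and (4.7), gives for $0\le j\le\nu$

$$\sum_{l=0}^jc_l(\dot x_{l,i}+2x_{l,i})=-b_iv_i-\Omega-\sum_{l=j}^{\nu-1}c_{l+1}x_{l,i}.$$

We also have $(c_l/c_\nu)x_{l,i}=S_l-S_{l-1}$ and $\frac d{dt}(c_l/c_\nu)=-(\alpha_l-\alpha_\nu)\dot z\,c_l/c_\nu$. A summation by parts now yields

$$\begin{aligned}\dot S_j={}&-2S_j-\sum_{l=j}^{\nu-1}\beta_l(S_l-S_{l-1})-\frac{b_iv_i+\Omega}{c_\nu}\\&-\dot z\Big((\alpha_j-\alpha_\nu)S_j+\sum_{l=0}^{j-1}(\alpha_l-\alpha_{l+1})S_l\Big).\end{aligned}\tag{4.11}$$

*Step 3: an invariant bound.* For $l<\nu$, the function $(16z)^\nu c_l/c_\nu$ is bounded on $z\ge1$. With (4.10), this gives a constant $C_1\ge1$ such that, in every channel,

$$|Z_j(t_1)|\le M_1:=C_1\big(|X(t_1)|+|u(t_1)|\big).$$

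For a constant $M_0\ge1$ to be chosen, put

$$E(t)=\big(M_0+M_1e^{-\lambda(t-t_1)}\big)z(t)^{1/8}.$$

We claim that $|Z_j|<E$ on $[t_1,t_{\max})$, for all channels and all $j$.

Suppose that $|Z_j|\le E$ on $[t_1,t^*]$ for all channels and all $j$. Then $|v|\le CE$ there, by (4.10). Since $E(\tau)\le e^{\lambda(t-\tau)}E(t)$ for $\tau\le t$, we obtain from (4.9), (4.8) and the tail version of (4.2)

$$|v|+|\omega|+|\eta|+|\dot\eta|+\sup_{j\ge\nu}|x_{j,i}|+\max_{j\le\nu}|S_j|\le CE.\tag{4.12}$$

By (4.1), (4.7) and $|\psi|\le CE/M_0$,

$$|\Omega|\le C\big(M_0^{-1}+z^{-7/8}\big)E.$$

These constants $C$ do not depend on $M_0$, $M_1$ or $t^*$. Fix $M_0$, and take $\bar z$ large, so that $|\Omega|\le3E/(16Da_i)$ in every channel.

We show that, for large $\bar z$ and almost every $t\in[t_1,t^*]$,

$$|Z_j|\ge E/2\quad\Longrightarrow\quad\frac d{dt}\ln|Z_j|\le-1+\frac{\dot z}{8z}.\tag{4.13}$$

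*Case 1: $j<\nu$.* For $l<j$ we have $|S_l|\le(16z)^{j-1-\nu}E\le|S_j|/(8z)$. The numbers $\alpha_l-\alpha_{l+1}$ are positive and their sum is at most one. The quantities $1/c_\nu$ and $\beta_l$, $l>j$, are at most $C\exp(\alpha_{j+1}z)$. Finally, $E\le2(16z)^\nu|S_j|$. Thus (4.11) and (4.12) give

$$\frac d{dt}\ln|Z_j|\le-\frac7{24}e^{2\alpha_{j+1}z}+Cz^\nu e^{\alpha_{j+1}z}+\Big(\frac{\nu-j}z-(\alpha_j-\alpha_\nu)\Big)\dot z+\frac{\dot z}{8z}.$$

For large $z$, the first two terms add up to at most $-1$. The third is non-positive, because $\dot z\ge0$.

*Case 2: $j=\nu$.* For $l<\nu$ we have $|S_l|\le E/(16z)\le|Z_\nu|/(8z)$. By (4.10) and the bound on $\Omega$,

$$\operatorname{sgn}(Z_\nu)(b_iv_i+\Omega)\ge\frac{7|Z_\nu|}{8Da_i}-\frac{3|Z_\nu|}{8Da_i}=\frac{|Z_\nu|}{2Da_i}.$$

Since $1/c_\nu\ge z$, (4.11) and (4.12) give

$$\frac d{dt}\ln|Z_\nu|\le C-\frac z{2Da_i}+\frac{\dot z}{8z}.$$

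There are finitely many pairs $(i,j)$, so one choice of $\bar z$ gives (4.13) for all of them.

On the other hand, $\frac d{dt}\ln E\ge-\lambda+\dot z/(8z)$. Hence each ratio $|Z_j|/E$ decreases while it is at least $1/2$. All the ratios start below one, so there can be no first time at which one of them equals one. This proves the claim, and (4.12) holds on $[t_1,t_{\max})$.

*Step 4: the Lyapunov estimate.* For $j<\nu$ we have $c_j|x_{j,i}|=c_\nu|S_j-S_{j-1}|\le E/z^2$. For $j\ge\nu$ we use (4.1) and (4.12). Together, these give

$$\sum_{j=0}^rc_j|x_j|\le\frac{CE}z,\qquad\sum_{j=0}^r\alpha_jc_j|x_j|\le\frac{CE}{z^2}.\tag{4.14}$$

Since $c_0x_0=e^{-z}u$, the first estimate proves (4.5) for large $\bar C$.

Put $\sigma=\sum_{j=0}^rc_jx_j$ and $\tilde\sigma=\sum_{j=0}^r\alpha_jc_jx_j$. Identity (2.15) reads

$$\omega=-\dot\sigma-2\sigma-\dot z\tilde\sigma-\Delta\omega.$$

By (2.3) and (2.5), the function $\tilde V=V(y)+G(y)\sigma$ satisfies, almost everywhere,

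$$\dot{\tilde V}\le-\tilde V-G\sigma+\Big(\frac d{dt}G(y)\Big)\sigma-G\Delta\omega-\dot z\,G\tilde\sigma.$$

Let $\hat M=M_0+M_1e^{-\lambda(t_2-t_1)}\ge1$. For $t\ge t_2$ we have $E\le\hat Mz^{1/8}$, and so $|\dot y|\le C\hat Mz^{1/4}$. By (4.7), (4.12) and (4.14),

$$|G\sigma|\le C\hat Mz^{-3/4},\qquad\Big|\frac d{dt}G(y)\Big||\sigma|\le C\hat M^2z^{-1/2},$$

$$|G\Delta\omega|\le C\hat Mz^{-5/8},\qquad|G\tilde\sigma|\le C\hat Mz^{-7/4}.$$

Therefore

$$\dot{\tilde V}\le-\tilde V+C\hat M^2z(t_2)^{-1/2}+C\hat Mz^{-7/4}\dot z.$$

The integral of the last term from $t_2$ onwards is at most $C\hat Mz(t_2)^{-3/4}$. Integrating the inequality and using the bound on $|\tilde V-V|=|G\sigma|$, we obtain (4.6) for large $\bar C$. ◁

**Proof of Theorem 1:** Let $|X_0|\le\mu$.

*Boundedness.* By Lemma 1, it suffices to bound $z$ in terms of $\mu$ and $D$. Apply Lemma 2 with $\bar\Theta=1+C_*+C_\mu$. The constants $z_1,z_2,z_3,M^*,V_2$ below depend only on $\mu$ and $D$. If $z$ never reaches $z_1$, or never reaches $z_2$, there is nothing to prove.

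Let $z_1=\max(\bar z,\mu)$, and let $t_1$ be the first time with $z(t_1)=z_1$. Lemma 1 bounds $|X(t_1)|+|u(t_1)|$, so $M(t)\le M^*$ for $t\ge t_1$. Choose $z_2\ge z_1$ with

$$M^*z_2^{-1/2}\le1,\qquad(M^*)^2z_2^{-1/2}\le\varepsilon.$$

Let $t_2$ be the first time with $z(t_2)=z_2$. Lemma 1 gives $V(y(t_2))\le V_2$. By (4.5) and (4.6), for $t\ge t_2$,

$$|u(t)|\le e^{z(t)},\qquad V(y(t))\le V_2e^{-(t-t_2)}+\varepsilon.$$

Let $z_3\ge z_2$ be an upper bound for $\Phi$ on $\{V\le V_2+\varepsilon\}$. When $z\ge z_3$, only the first deadzone term in (2.8) can be nonzero, and $\frac d{dt}e^z\le\Gamma V_2e^{-(t-t_2)}$. Hence $e^z\le e^{z_3}+\Gamma V_2$.

It follows that $t_{\max}=+\infty$ and that $|X|+|u|\le\bar\rho(\mu,D)$ for some finite $\bar\rho$. We may take $\bar\rho$ non-decreasing in both arguments. Since $|X_0|+D\ge2$, this gives (2.14).

*The asymptotic estimate.* By (2.8) and (2.14), the function $(V(y(t))-\varepsilon)^+$ is integrable on $\mathbb R_+$. It is Lipschitz, because $y$ and $\dot y$ are bounded. Barbălat's lemma (see [12]) gives (2.12).

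*The p-IOS estimate.* We first find $V^*(D)$ and $\bar t(\mu,D)$ such that

$$V(y(t))\le V^*(D)\quad\text{for all }t\ge\bar t(\mu,D).\tag{4.15}$$

Choose $t_0\ge0$ with $C_\mu e^{-\lambda t_0}\le1$. From then on, (4.3) holds with $\bar\Theta=C_*+1$. The corresponding constants $\bar z,\bar C$ of Lemma 2 do not depend on $\mu$.

*Case 1: $z(t_0+1)\le\bar z$.* Integrating (4.4), we find $t'\in[t_0,t_0+1]$ with $|u(t')|\le2e^{\bar z}$. By (4.3) and (2.7), $|X(t')|$ is bounded independently of $\mu$. Estimate (2.14), applied from time $t'$, bounds $V(y(t))$ for $t\ge t'$ independently of $\mu$.

*Case 2: $z(t_0+1)>\bar z$.* Apply Lemma 2 with $t_1=t_0+1$ and $t_2=t_1+\lambda^{-1}\ln\bar\rho(\mu,D)$. Then $M(t_2)\le2\bar C$. By (4.6) and (2.14), $V(y(t))\le1+4\bar C^2$ after a time that depends only on $\mu$ and $D$.

This proves (4.15). Let $\bar V(\mu,D)$ be the maximum of $V$ on $\{|y|\le\bar\rho(\mu,D)\}$. Take $\mu=\lceil|X_0|\rceil$ and round $D$ up to an integer. If $\mu\le D$, then $V(y(t))\le\bar V(D,D)$. Otherwise

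$$V(y(t))\le\bar V(\mu,\mu)\exp\Big(\max_{D'=1,\dots,\mu}\bar t(\mu,D')-t\Big)+V^*(D).$$

Since $|X_0|\ge1$ and $D\ge1$, the functions of $\mu$ and of $D$ that appear here are majorized by $K_\infty$ functions of $|X_0|$ and of $D$. This gives (2.13). ◁

**Proof of Theorem 2:** During stage $j$, the rule (2.17) keeps $y$ in the compact set $\{V\le V(y(0))+\varepsilon\}$, and $\max_i|u_i|\le U_j$. Thus the solution exists and is bounded for as long as the stage lasts, and (2.18) holds. It suffices to show that some stage never ends. Suppose that every stage ends. In this proof $C$ may depend on the initial state, but not on $j$.

The matrix $\tilde T(s)=T(s)\operatorname{diag}((s+2)^{r_i})$ and its inverse are proper and stable. Approximating the entries of a stable realization of $\tilde T^{-1}$ by rational numbers, we find a proper, stable $\tilde N$ with rational coefficients and $\|\tilde T\tilde N-I\|\le1/2$. Then $N=\operatorname{diag}((s+2)^{r_i})\tilde N$ satisfies $\|TN-I\|\le1/2$. Take a large $j$ with $N_j=N$.

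Let $\bar u$ be the response of $(1+\tau_js/(8n_j))^{-n_j}$ to $\hat u$, from the zero state at $t_j$. The impulse response of this filter is a probability density with mean $\tau_j/8$. By Markov's inequality, its mass beyond $\tau_j$ is at most $1/8$. We also have $|\bar u_i|\le B_j$.

During stage $j$, the signal $v$ is the sum of $TN\bar u$ and the free response of the actuator from $w(t_j)$. Since $|w(t_j)|\le CU_{j-1}=CB_j/j$, we get for large $j$

$$|v_i-\bar u_i|\le\tfrac58B_j,\qquad|\omega|+\Big|\frac d{dt}G(y)\Big|\le CB_j.\tag{4.16}$$

Consider a time $t\ge t_j+\tau_j$ in this stage at which $|G_i(y(t))|\ge2\delta_j$. On $[t-\tau_j,t]$, the value of $G_i$ changes by at most $CB_j\tau_j\le\delta_j$. Hence $\hat u_i=-B_j\operatorname{sgn}G_i(y(t))$ on that whole interval. It follows that, at time $t$,

$$\operatorname{sgn}(G_i)\,\bar u_i\le-\tfrac34B_j,\qquad\operatorname{sgn}(G_i)\,v_i\le-\tfrac18B_j,\qquad\operatorname{sgn}(G_i)\,\omega_i\le-\frac{B_j}{8D}+C\le0,$$

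where we used $B_j\ge j$. If instead $|G_i|<2\delta_j$, then $G_i\omega_i\le C\delta_jB_j$.

Thus $\dot V\le-V+C\delta_jB_j$ after time $t_j+\tau_j$, and $\dot V\le-V+CB_j$ before it. Throughout the stage,

$$V(y(t))\le e^{-(t-t_j)}V(y(t_j))+\frac{C2^{-j}}j\le V(y(0))e^{-t}+(1-2^{1-j})\varepsilon+\frac{C2^{-j}}j.$$

For $j>C/\varepsilon$, equality (2.17) is never reached. This is a contradiction. ◁

**Proof of Theorem 3:** Suppose that such a map exists. For each $d$, the signals $w$ and $v$ are bounded, and $V(y(t))\le2\varepsilon$ for all large $t$. For those $t$,

$$v+d=\frac d{dt}h(y)-\nabla h(y)f(y),\qquad|h(y)|+|\nabla h(y)f(y)|\le C_0,\tag{4.17}$$

where $C_0$ does not depend on $d$.

If $\det T(s_0)=0$ and $\operatorname{Re}s_0\ge0$, choose a unit vector $p\in\mathbb C^m$ with $p^*T(s_0)=0$ and $\operatorname{Re}p\ne0$. Take $p$ real if $s_0$ is real. By (2.2), the bounded signal $\chi=p^*R(s_0I-P)^{-1}w$ satisfies

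$$\dot\chi=s_0\chi-p^*v.\tag{4.18}$$

*Case 1: a zero with $\operatorname{Re}s_0=0$.* By (4.17) and (4.18), for large $t$,

$$\frac d{dt}\Big(e^{-s_0t}\big(\chi+p^*h(y)\big)\Big)=e^{-s_0t}p^*\big(d+\nabla h(y)f(y)-s_0h(y)\big).$$

The left side is the derivative of a bounded function, so its time average is zero. For $d(t)=D\operatorname{Re}(pe^{s_0t})$, the time average of $e^{-s_0t}p^*d$ is $D/2$ if $s_0\ne0$ and $D$ if $s_0=0$. This is impossible when $D>2C_0(1+|s_0|)$.

*Case 2: a zero with $\operatorname{Re}s_0>0$, or a delay.* For a zero, put $\kappa(\tau)=\operatorname{Re}(e^{-s_0\tau}p^*)$. For a delay, put $\kappa(\tau)=(1,0,\dots,0)$ on $[0,\tau_0]$ and $\kappa(\tau)=0$ afterwards. In both cases,

$$\Lambda(t):=\int_0^\infty\kappa(\tau)v(t+\tau)\,d\tau$$

is determined by the values of $u$ on $[0,t)$. For a delay this is immediate. For a zero, (4.18) and the boundedness of $\chi$ give $\Lambda=\operatorname{Re}\chi$.

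Choose $\bar\tau>0$ with

$$\kappa_0:=\int_0^{\bar\tau}|\kappa|\,d\tau-\int_{\bar\tau}^\infty|\kappa|\,d\tau>0.$$

Define $d$ successively for $j=0,1,\dots$ by

$$d(j\bar\tau+\tau)=\pm D\,\kappa(\tau)'/|\kappa(\tau)|,\qquad0\le\tau<\bar\tau,$$

with the value zero where $\kappa$ vanishes. We take the plus sign exactly when $\Lambda(j\bar\tau)\ge0$. By causality, this sign depends only on the part of $d$ that is already defined. For every $j$ we then have

$$\Big|\int_0^\infty\kappa(\tau)\,(v+d)(j\bar\tau+\tau)\,d\tau\Big|\ge\kappa_0D.$$

For large $j$, (4.17) and an integration by parts bound the left side by a constant that does not depend on $D$. Taking $D$ large gives a contradiction. ◁
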